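\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Most Vital Nodes for Shortest Paths\\ on Graphs without Long Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Most Vital Nodes on Graphs without Long Holes}
\institute{}
\maketitle

\begin{abstract}
In the most vital nodes problem for shortest path, an interdictor deletes vertices of an undirected graph with unit edge lengths in order to increase the distance between two terminals. Hoang, Lendl and Wulf solved this problem on interval graphs and left the case of chordal graphs open. We study it, with arbitrary deletion costs, on graphs whose induced cycles have length at most $c$. For $c=3$, that is, on chordal graphs, we solve it in polynomial time. The same holds on every class with polynomially many minimal separators. For every $c\ge4$, reaching a prescribed distance at minimum cost is APX-hard. Our main result is an algorithm that reaches the prescribed distance at $\bigO(c)$ times the minimum cost, in polynomial time with an exponent independent of $c$. If the budget is prescribed instead, we reach a $1/(2c-3)$ fraction of the optimal distance without exceeding the budget.
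\end{abstract}

\section{Introduction}

\emph{Network interdiction} asks how much damage an attacker with limited resources can do to a network. One of its oldest questions is the \emph{most vital nodes problem} for shortest path \cite{CS}: which vertices should be deleted to move two terminals as far apart as possible? The problem is NP-hard \cite{BKS}, and under the Unique Games Conjecture (UGC) it has no constant-factor approximation \cite{Lee}. It is therefore natural to ask which structure in a network makes its vital nodes easier to find.

Hoang, Lendl and Wulf \cite{HLW} gave a polynomial-time algorithm for interval graphs. They observed that their other positive results do not survive the passage to larger classes, and they left open whether shortest path remains tractable on chordal graphs.

We show that it does. We then show that interval graphs are the key to a much larger range of instances. If a graph has no long induced cycles, then one path that survives the optimal attack provides an approximate interval representation, and such a path can be found with a flow. This leads to a constant-factor approximation on every class of graphs whose induced cycles have bounded length.

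\subsection{The Problem}

We are given an undirected graph $G=(V,E)$ on $n$ vertices, two non-adjacent terminals $s,t$, and a rational cost $w(v)\ge0$ for every other vertex. The length of a path is its number of edges. The interdictor deletes a set $X\subseteq V\setminus\{s,t\}$ and pays $w(X)=\sum_{v\in X}w(v)$. There are two optimization problems.
\begin{itemize}
\item In the \emph{cost version}, a target $D$ is given. A set $X$ is \emph{feasible} if $\dist_{G-X}(s,t)\ge D$, and we seek a cheapest feasible set. This problem is also called \emph{length-bounded vertex cut}.
\item In the \emph{budget version}, a budget $k$ is given, and we maximize $\dist_{G-X}(s,t)$ subject to $w(X)\le k$.
\end{itemize}
The two versions are equivalent for exact algorithms, but an approximation for one need not give an approximation for the other.

A \emph{hole} is an induced cycle of length at least four. For $c\ge3$, a graph is \emph{$c$-chordal} if it has no hole of length more than $c$. The 3-chordal graphs are the chordal graphs. Cocomparability graphs are 4-chordal, AT-free graphs are 5-chordal \cite{BLS}, and graphs with no induced path on $c$ vertices are $c$-chordal.

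\subsection{Related Work}

For unit costs, the cost version is polynomial when $D\le5$ \cite{LNP} and APX-hard for every $D\ge6$ \cite{Baier}. Baier et al.\ \cite{Baier} obtained the ratio $\bigO(\min\{D,n/D\})$ for unit costs. Chlamt\'a\v{c} and Kolman \cite{CK} obtained the ratio $\frac{11}{25}D+\bigO(1)$ for arbitrary costs. Under the UGC, Lee \cite{Lee} proved a lower bound of $\Omega(D)$ for constant $D$ and excluded constant ratios for both versions. Kolman \cite{Kolman} gave an $\bigO(\tau\sqrt{\log\tau})$-approximation for unit costs on graphs of treewidth $\tau$. None of these ratios is bounded on chordal graphs, where both distances and cliques can be large.

The closest earlier result is the $\bigO(n^4)$ algorithm of \cite{HLW} for interval graphs with unit costs. The deletion of \emph{edges} behaves differently. That problem is polynomial on proper interval graphs \cite{BHK} and NP-hard on split graphs \cite{Bazgan}.

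We use several known ideas. Distances can be certified by disjoint cuts \cite{Robacker}. Dynamic programming over minimal separators has been used for other vulnerability measures \cite{KKM}. Repeatedly cutting all shortest paths is the method of \cite{Baier}. Fulkerson and Harding \cite{FH} showed that lengthening a shortest path is a flow problem when the cost is linear in the added length.

\subsection{Our Contribution}

The main result holds for every graph, with a ratio that depends only on its longest induced cycle.

\begin{theorem}\label{thm:main}
There are deterministic polynomial-time algorithms with the following guarantees on every $c$-chordal graph with unit edge lengths and arbitrary deletion costs.
\begin{itemize}
\item[(a)] In the cost version, the output is feasible and costs at most $42c$ times the optimum.
\item[(b)] In the budget version, the output respects the budget and achieves at least a $1/(2c-3)$ fraction of the optimal distance.
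\end{itemize}
The algorithms need not know $c$, and their time bounds do not depend on $c$.
\end{theorem}

Part (a) reaches the full target distance, however large it is. Our second result answers the question of \cite{HLW}.

\begin{theorem}\label{thm:exact}
With unit edge lengths and arbitrary deletion costs, both versions can be solved exactly with $\bigO(nN^3+n^3N)$ arithmetic operations, where $N$ is the number of minimal $s$-$t$ separators. On chordal graphs this is $\bigO(n^4)$.
\end{theorem}

This also gives polynomial time on weakly chordal, circle and circular-arc graphs, which all have polynomially many minimal separators (see \cite{FTV}). However, allowing holes of length four already makes approximation necessary.

\begin{theorem}\label{thm:hard}
On cocomparability graphs with unit costs, the cost version is APX-hard even for $D=6$, and it is NP-hard to approximate the budget version within a factor smaller than $6/5$.
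\end{theorem}

Thus the cost version on $c$-chordal graphs is polynomial for $c=3$ and APX-complete for every fixed $c\ge4$. We do not know whether the best possible ratio grows with $c$. Table~\ref{tab:overview} collects the results.

\begin{table}
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{r|cc}
graph class & cost version & budget version\\
\hline
interval, unit costs \cite{HLW} & polynomial & $\bigO(n^4)$\\
chordal & $\bigO(n^4)$ & $\bigO(n^4)$\\
$n^{\bigO(1)}$ minimal separators & polynomial & polynomial\\
$c$-chordal, $c\ge4$ & APX-hard, ratio $42c$ & NP-hard, ratio $2c-3$\\
general, under UGC \cite{Lee} & no constant ratio & no constant ratio
\end{tabular}
\caption{The most vital nodes problem for shortest path with unit edge lengths.}
\label{tab:overview}
\end{table}

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$. For $U\subseteq V$, the set $N(U)$ consists of the vertices outside $U$ with a neighbor in $U$, and $N[U]=U\cup N(U)$. The distance between disconnected vertices is $\infty$. We may assume that $G$ is connected and that $2\le D\le n$, since distance at least $n$ means disconnection. It is convenient to give the terminals the prohibitive cost
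\[w(s)=w(t)=1+50n\cdot w(V\setminus\{s,t\}).\]

A sequence $(S_1,\dots,S_q)$ of vertex sets is \emph{contiguous} if every vertex occurs at consecutive positions. Its \emph{overlap} $O$ is the set of vertices that occur at two or more positions. Put $S_0=\emptyset$. Counting each vertex of $O$ at its second occurrence gives
\begin{equation}\label{eq:overlap}
w(O)=\sum_{i=2}^{q}w\big((S_{i-1}\cap S_i)\setminus S_{i-2}\big).
\end{equation}
A dynamic program can therefore keep track of $w(O)$ while remembering only the last two sets.

A \emph{packing} of a family of paths assigns nonnegative values to the paths so that the paths through any vertex $v$ have total value at most $w(v)$. The following facts are standard.

\begin{lemma}\label{lem:packing}
Let $H$ be an induced subgraph of $G$, let $A,B\subseteq V(H)$, and let $m\ge1$ be an integer. Let $\nu$ be the maximum total value of a packing of the $A$-$B$ paths of $H$ with fewer than $m$ edges.
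\begin{itemize}
\item[(i)] In polynomial time one can compute a list of such paths so that every set $X$ with $w(X\cap V(H))<\nu$ is avoided by some path of the list.
\item[(ii)] Let $Y\subseteq V(H)$, and suppose that the shortest $A$-$B$ paths of $H-Y$ have length $d<\infty$. A cheapest vertex set meeting all of them can be computed in polynomial time. If $d<m$, it costs at most $\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We may assume $m\le n$. Take copies $(v,0),\dots,(v,m-1)$ of every vertex, with arcs from $(u,j)$ to $(v,j+1)$ whenever $uv$ is an edge. By linear programming, maximize the flow from $A\times\{0\}$ to the copies of $B$, allowing total flow at most $w(v)$ through the copies of $v$. Decompose the flow into polynomially many walks of $H$ and shorten these to paths. This is a packing of value $\nu$, and the paths meeting $X$ carry value at most $w(X\cap V(H))$.

(ii) Arrange the vertices of $H-Y$ in layers by their distance from $A\setminus Y$, and direct edges from each layer to the next. The shortest $A$-$B$ paths are exactly the directed paths from layer $0$ to the vertices of $B$ in layer $d$. By the max-flow min-cut theorem, a cheapest set meeting them costs as much as a maximum packing of them. For $d<m$ this is at most $\nu$.
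\qed\end{proof}

Adding the set from part (ii) to $Y$ is called a \emph{repair step}. It increases the distance from $A$ to $B$ by at least one.

\section{Chordal Graphs and Graphs with Few Minimal Separators}

In this section we prove Theorem~\ref{thm:exact}. The algorithm of \cite{HLW} sweeps along the real line and remembers two critical points. We replace the line by the partial order of minimal separators.

An \emph{$s$-$t$ separator} is a subset of $V\setminus\{s,t\}$ that meets every $s$-$t$ path. It is \emph{minimal} if no proper subset is one. For a minimal $s$-$t$ separator $S$, let $A(S)$ be the component of $G-S$ containing $s$. Then $S=N(A(S))$. We write $S\preceq S'$ if $A(S)\subseteq A(S')$. A \emph{chain} is a sequence $S_1\preceq\dots\preceq S_q$ of minimal $s$-$t$ separators, with repetitions allowed.

\begin{lemma}\label{lem:contiguous}
Every chain is contiguous.
\end{lemma}
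\begin{proof}
Let $S\preceq S'\preceq S''$ and $v\in S\cap S''$. The vertex $v$ has a neighbor in $A(S)\subseteq A(S')$. It does not lie in $A(S')$, because $A(S')\subseteq A(S'')$. Hence $v\in N(A(S'))=S'$.
\qed\end{proof}

\begin{lemma}\label{lem:chain}
A set $X\subseteq V\setminus\{s,t\}$ is feasible if and only if it contains the overlap of a chain with $D-1$ members.
\end{lemma}
\begin{proof}
An $s$-$t$ path that avoids the overlap meets the $D-1$ members in distinct inner vertices. Its length is therefore at least $D$.

Conversely, let $X$ be feasible. For $i\in[D-1]$, let $U_i$ be the set of vertices at distance less than $i$ from $s$ in $G-X$. It is connected and contains $s$. Taking neighborhoods in $G$, we have $t\notin N[U_i]$ by feasibility. Let $T_i$ be the component of $G-N[U_i]$ containing $t$, and put $S_i=N(T_i)$. Then $S_i\subseteq N(U_i)$, and $S_i$ separates $s$ from $t$. It is minimal because each of its vertices has neighbors in both $U_i$ and $T_i$.

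The set $A(S_i)$ is the component of $G-N[T_i]$ containing $s$. Since $T_{i+1}\subseteq T_i$, we get $S_i\preceq S_{i+1}$. Finally, a vertex of $S_i\setminus X$ lies in $N(U_i)$, so its distance from $s$ in $G-X$ is exactly $i$. It therefore occurs at no other position of the chain.
\qed\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:exact}.}
The minimal $s$-$t$ separators can be listed in time $\bigO(n^3)$ per separator \cite{Takata}. Let $f_i(S,S')$ be the minimum cost of the overlap of a chain with $i$ members whose last two members are $S,S'$. For $i=1$ we use only the entries $f_1(\emptyset,S')=0$. By Lemma~\ref{lem:contiguous} and \eqref{eq:overlap}, for $S'\preceq S''$ we have
\[f_{i+1}(S',S'')=\min_S\Big\{f_i(S,S')+w\big((S'\cap S'')\setminus S\big)\Big\}.\]
The order $\preceq$, the costs of all triples, and all entries with $i<n$ can be computed with $\bigO(nN^3)$ operations. By Lemma~\ref{lem:chain}, the smallest entry of $f_{D-1}$ is the optimum of the cost version. For the budget version, take the largest $D\le n$ for which this optimum is at most $k$. A chordal graph has at most $n$ minimal separators (see \cite{BLS}), which gives the bound $\bigO(n^4)$.
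\qed

\medskip
The theorem also extends the shrink-expand framework of \cite{HLW} for shortest path interdiction. Suppose that the vertices are subtrees of a tree, or arcs of a circle, and that the interdictor may shrink up to $k$ of them to prescribed subtrees or subarcs. As in \cite[Lemma~1]{HLW}, add every replacement as a vertex of cost $k+1$. Shrinking then amounts to deleting the original. The resulting graph is chordal or circular-arc, so the problem is polynomial.

\section{Graphs without Long Holes}

In this section we prove Theorem~\ref{thm:main}.

\subsubsection{The idea.}
Packings of short paths alone give poor lower bounds, even on interval graphs. For an even $m$, take a path $p_0,\dots,p_{3m}$ of very expensive vertices with $s=p_0$ and $t=p_{3m}$. For $i\in[m]$, add a vertex $z_i$ of cost one adjacent to $p_{3i-3},\dots,p_{3i}$. Reaching distance $5m/2$ costs $m/2$. Every shorter path uses more than half of the vertices $z_i$, so packings of such paths have value at most $2$.

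We use packings mainly to locate paths that survive an optimal attack. The proof has three steps.
\begin{itemize}
\item One surviving $s$-$t$ path lets us assign intervals to the vertices, so that position on the line determines a distance label up to an error of $\bigO(c)$.
\item A stretch of the line can be solved with an additive error of $\bigO(c)$ once we know a nearly shortest surviving path through it. A large packing of short paths contains such a path. If only small packings exist, the additive error can be repaired cheaply.
\item We end a stretch at the first position where its packing becomes small. One position earlier the packing was large, so both advantages are available. The errors therefore do not accumulate, and a dynamic program can combine the stretches.
\end{itemize}

\subsection{From Holes to Intervals}

In this section all intervals are sets of consecutive integers. An \emph{interval model} of $G$ consists of an integer $M$, polynomially bounded in $n$, and a nonempty interval $I_v=[l_v,r_v]\subseteq[M]$ for each vertex. We require that $1\in I_s$, that $M\in I_t$, and that adjacent vertices have intersecting intervals. Non-adjacent vertices may have intersecting intervals as well. The \emph{bag} at position $i$ is $B_i=\{v: i\in I_v\}$.

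\begin{definition}
Let $\delta\ge1$ be an integer. A set $X\subseteq V\setminus\{s,t\}$ is \emph{$\delta$-aligned} with an interval model, for the target $D$, if there are functions $\varphi\colon V\setminus X\to\Z$ and $\pi\colon[M]\to\Z$ such that:
\begin{itemize}
\item[(A1)] $|\varphi(u)-\varphi(v)|\le1$ for all edges $uv$ of $G-X$, and $|\pi(i+1)-\pi(i)|\le1$ for all $i<M$;
\item[(A2)] $\varphi(s)=\pi(1)=0$ and $\varphi(t)=\pi(M)\ge D$;
\item[(A3)] $|\varphi(v)-\pi(i)|\le\delta$ for all $v\notin X$ and $i\in I_v$.
\end{itemize}
\end{definition}

By (A1) and (A2), an aligned set is feasible.

\begin{lemma}\label{lem:model}
Given $c$, a $c$-chordal graph $G$ and an induced $s$-$t$ path $R$, one can compute in polynomial time an interval model with which every feasible set avoiding $R$ is $(c-2)$-aligned.
\end{lemma}
\begin{proof}
Let $R=(p_1,\dots,p_M)$ and $\delta=c-2$. Put $I_{p_i}=[i,\min\{i+1,M\}]$. If $v\in N(R)$ has first neighbor $p_i$ and last neighbor $p_j$ on $R$, put
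\[I_v=[\,i,\ \min\{j+c-3,M\}\,].\]

\textbf{Claim.} \emph{If $u,v\in N(R)$ are joined by a path with no inner vertex in $N[R]$, then $I_u\cap I_v\ne\emptyset$.}

\emph{Proof of the claim.} Suppose that $I_u$ lies strictly to the left of $I_v$. Let $p_i$ be the last neighbor of $u$ and $p_j$ the first neighbor of $v$. Then $j-i\ge c-2$. A shortest $u$-$v$ path of the stated kind is induced. Its only edges to $p_i,\dots,p_j$ are $up_i$ and $vp_j$. Together the two paths form an induced cycle of length at least $j-i+3>c$, a contradiction. \hfill$\blacksquare$

\smallskip
Let $C$ be a component of $G-N[R]$. Then $N(C)\subseteq N(R)$, and by the claim the intervals of $N(C)$ intersect pairwise. So they share a point $i_C$. Put $I_v=\{i_C\}$ for all $v\in C$. This is an interval model: edges with an end on $R$ or outside $N[R]$ are covered by the definitions, and edges within $N(R)$ by the claim.

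Let $X$ be a feasible set avoiding $R$. We show that
\begin{equation}\label{eq:close}
\dist_{G-X}(v,p_i)\le\delta\qquad\text{for all }v\in N[R]\setminus X\text{ and }i\in I_v.
\end{equation}
This is clear for $v$ on $R$. Otherwise let $j\le i$ be maximal such that $p_j$ is adjacent to $v$. If $p_j$ is the last neighbor of $v$, then $i-j\le c-3$ by the definition of $I_v$. If not, let $p_{j'}$ be the next neighbor, so that $j'>i$. The cycle $v,p_j,\dots,p_{j'}$ is induced. Hence $j'-j+2\le c$, and again $i-j\le c-3$. The path $v,p_j,\dots,p_i$ proves \eqref{eq:close}.

Let $d(v)=\dist_{G-X}(s,v)$. Put $\pi(i)=d(p_i)$, and put $\varphi(v)=d(v)$ for $v\in N[R]\setminus X$. For $v\in C\setminus X$, with $C$ as above, let $\varphi(v)$ be the point of $[\pi(i_C)-\delta,\pi(i_C)+\delta]$ nearest to $d(v)$, which is the upper end if $d(v)=\infty$. Projection onto this interval does not increase differences, and by \eqref{eq:close} it fixes the values on $N(C)\setminus X$. This gives (A1). Property (A2) holds by feasibility, and (A3) follows from \eqref{eq:close} and the construction.
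\qed\end{proof}

The next two subsections prove the following statement, in which holes no longer appear.

\begin{theorem}\label{thm:aligned}
There is a polynomial-time algorithm that takes an instance of the cost version, an interval model and an integer $\delta\in[n]$, and has the following guarantee. If $X$ is $\delta$-aligned with the model, then the output is feasible and costs at most $(42\delta+1)\,w(X)$.
\end{theorem}

We fix $X,\varphi,\pi$ for the analysis. The algorithm knows none of them.

\subsection{Solving One Stretch}

A \emph{stretch} is an interval $[a,b]$ with $1\le a<b\le M$. We define
\[V_{ab}=\{v: I_v\cap[a,b]\ne\emptyset\}\setminus(B_a\cap B_b),\qquad X_{ab}=X\cap V_{ab},\]
and $\Delta(a,b)=\pi(b)-\pi(a)$. An \emph{$(a,b)$-path} is a path in $G[V_{ab}]$ from a vertex of $B_a$ to a vertex of $B_b$. For $Y\subseteq V_{ab}$, let $d_{ab}(Y)$ be the minimum length of an $(a,b)$-path avoiding $Y$.

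Our aim is a set $Y$ with $d_{ab}(Y)\ge\Delta(a,b)$ and cost $\bigO(\delta)\,w(X_{ab})$. A \emph{guide} for $[a,b]$ is a path in $G-X$ from $B_a$ to $B_{b'}$, for some $b'\in\{b-1,b\}$, with at most $\Delta(a,b')$ edges. A guide brings us within $6\delta$ of the aim.

\begin{lemma}\label{lem:round}
There is a polynomial-time procedure $\textsc{Round}(a,b,m,Q)$ that takes a stretch $[a,b]$, an integer $m$ and a path $Q$ from $B_a$ to $B_{b-1}\cup B_b$, and returns a set $Y\subseteq V_{ab}$. If $m=\Delta(a,b)$ and $Q$ is a guide, then
\[d_{ab}(Y)\ge m-6\delta\qquad\text{and}\qquad w(Y)\le12\delta\,w(X_{ab}).\]
\end{lemma}
\begin{proof}
Let $Q=(q_0,\dots,q_h)$. The intervals of its vertices cover $[a,b-1]$. For $a\le i<b$, let $e(i)$ be the smallest $j$ with $i\in I_{q_j}$, and put $e(b)=m$. Note that $e(a)=0$. For $v\in V_{ab}$ let $E_v=\{e(i): i\in I_v\cap[a,b]\}$. Define
\[Z=\{v\in V_{ab}:\max E_v-\min E_v>6\delta\},\qquad W=V_{ab}\setminus Z.\]
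Following \cite{FH}, we minimize $\sum_{v\in W}w(v)(\beta_v-\alpha_v)$ subject to
\begin{align*}
\alpha_v&\le\beta_v &&\text{for }v\in W,\\
\alpha_v&\le\beta_u+1 &&\text{for all ordered pairs of adjacent }u,v\in W,\\
\alpha_v&\le0 &&\text{for }v\in W\cap B_a,\\
\beta_v&\ge m-6\delta &&\text{for }v\in W\cap B_b.
\end{align*}
This linear program is feasible and its objective is nonnegative. Every constraint bounds a variable or a difference of two variables by an integer. The matrix is therefore totally unimodular, and an integral optimum can be found in polynomial time. The procedure returns
\[Y=Z\cup\{v\in W:\beta_v>\alpha_v\}.\]
Along an $(a,b)$-path avoiding $Y$ we have $\alpha_v=\beta_v$. This value starts at most at $0$, rises by at most one per edge, and ends at least at $m-6\delta$. Hence $d_{ab}(Y)\ge m-6\delta$. By integrality, $w(Y\setminus Z)$ is at most the optimum of the program.

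Now let $m=\Delta(a,b)$ and let $Q$ be a guide ending in $B_{b'}$. By (A1) and (A3),
\begin{align*}
\varphi(q_j)&\le\varphi(q_0)+j\le\pi(a)+j+\delta,\\
\varphi(q_j)&\ge\varphi(q_h)-(h-j)\ge\pi(b')-\delta-h+j\ge\pi(a)+j-\delta.
\end{align*}
Applying (A3) once more gives $|\pi(i)-\pi(a)-e(i)|\le2\delta$ for $a\le i<b$. This also holds for $i=b$.

For $v\in V_{ab}\setminus X$, the number $\psi(v)=\varphi(v)-\pi(a)$ is thus within $3\delta$ of every element of $E_v$. In particular, $Z\subseteq X$. For $v\in W\cap X$, the number $\psi(v)=\min E_v+3\delta$ is also within $3\delta$ of every element of $E_v$. If $u,v\in W$ are adjacent, then $I_u$, $I_v$ and $[a,b]$ intersect pairwise and so share a point. Consequently $|\psi(u)-\psi(v)|\le6\delta$. Consider the assignment
\[
(\alpha_v,\beta_v)=\begin{cases}
(\psi(v)-3\delta,\ \psi(v)-3\delta)&\text{if }v\in W\setminus X,\\
(\psi(v)-9\delta,\ \psi(v)+3\delta)&\text{if }v\in W\cap X.
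\end{cases}
\]
It satisfies the edge constraints, by (A1) if both ends lie outside $X$ and by the bound $6\delta$ otherwise. It satisfies the last two constraints because $\psi\le3\delta$ on $W\cap B_a$ and $\psi\ge m-3\delta$ on $W\cap B_b$. Its value is $12\delta\,w(W\cap X)$. Hence $w(Y)\le w(Z)+12\delta\,w(W\cap X)\le12\delta\,w(X_{ab})$.
\qed\end{proof}

For $m\in[M]$, let $\nu(a,b,m)$ be the maximum value of a packing of the $(a,b)$-paths with fewer than $m$ edges. Let $\cQ(a,b)$ be the union, over all $m\in[M]$, of the lists given by Lemma~\ref{lem:packing}(i) for these packings. Put $\cQ(a,a)=\emptyset$.

For every stretch, the algorithm builds a list $\cL(a,b)$ of subsets of $V_{ab}$. The \emph{start sets} are $\emptyset$ and all sets $\textsc{Round}(a,b,m,Q)$ with $m\in[M]$ and $Q\in\cQ(a,b-1)\cup\cQ(a,b)$. To each start set, apply repair steps in $G[V_{ab}]$ until no $(a,b)$-path remains. The list contains the start sets and the result of every step. Each start set needs at most $n$ steps, so all lists are built in polynomial time.

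Call a stretch \emph{long} if $\Delta(a,b)>2\delta$. A long stretch is \emph{heavy} if
\[\nu(a,b,\Delta(a,b))>w(X_{ab}),\]
and \emph{light} otherwise. The next lemma is the central step.

\begin{lemma}\label{lem:stretch}
\begin{itemize}
\item[(i)] If $[a,b]$ is heavy, then some $Y\in\cL(a,b)$ satisfies $d_{ab}(Y)\ge\Delta(a,b)-6\delta$ and $w(Y)\le12\delta\,w(X_{ab})$.
\item[(ii)] If $b$ is the smallest index such that $[a,b]$ is light, then some $Y\in\cL(a,b)$ satisfies $d_{ab}(Y)\ge\Delta(a,b)$ and $w(Y)\le18\delta\,w(X_{ab})$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $m=\Delta(a,b)$. By (A1) we have $m\in[M]$.

(i) By Lemma~\ref{lem:packing}(i), the list $\cQ(a,b)$ contains a guide. Apply Lemma~\ref{lem:round}.

(ii) We first find a start set $Y_0$ with $d_{ab}(Y_0)\ge m-6\delta$ and $w(Y_0)\le12\delta\,w(X_{ab})$. If $\pi(b-1)-\pi(a)\le2\delta$, then $m\le2\delta+1\le6\delta$, and $Y_0=\emptyset$ works. Otherwise $[a,b-1]$ is long, and it is heavy by the choice of $b$. Then $\cQ(a,b-1)$ contains a guide for $[a,b]$, and Lemma~\ref{lem:round} provides $Y_0$.

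At most $6\delta$ repair steps raise $d_{ab}$ to at least $m$. By Lemma~\ref{lem:packing}(ii), each of these steps costs at most $\nu(a,b,m)$. This is at most $w(X_{ab})$ because $[a,b]$ is light.
\qed\end{proof}

\subsection{Combining the Stretches}

A \emph{plan} consists of positions $1=a_0<a_1<\dots<a_q\le M$, where $q\ge0$, and sets $Y_j\in\cL(a_{j-1},a_j)$ for $j\in[q]$. Let $O$ be the overlap of the contiguous sequence $(B_{a_0},\dots,B_{a_q})$. The plan \emph{deletes} $O\cup Y_1\cup\dots\cup Y_q$. Its \emph{price} and its \emph{gain} are, respectively,
\[w(O)+\sum_{j=1}^q w(Y_j)\qquad\text{and}\qquad\min\Big\{D,\ \sum_{j=1}^q d_{a_{j-1}a_j}(Y_j)\Big\}.\]

\begin{lemma}\label{lem:sound}
If an $s$-$t$ path avoids the vertices deleted by a plan, then its length is at least the gain of the plan.
\end{lemma}
\begin{proof}
For $0\le j\le q$, let $v_j$ be the first vertex $v$ of the path with $r_v\ge a_j$. Either $v_j=s$, or its interval meets that of its predecessor. In both cases $v_j\in B_{a_j}$. The vertices $v_0,\dots,v_q$ appear in this order.

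For $j\ge1$, let $u_j$ be the last vertex $u$ with $l_u\le a_{j-1}$ on the subpath from $v_{j-1}$ to $v_j$. We have $u_j\ne v_j$, since $v_j\notin O$. The interval of $u_j$ meets that of its successor, so $u_j\in B_{a_{j-1}}$. The vertices strictly between $u_j$ and $v_j$ have intervals strictly between $a_{j-1}$ and $a_j$. As the path avoids $O$ and $Y_j$, its subpath from $u_j$ to $v_j$ is an $(a_{j-1},a_j)$-path avoiding $Y_j$. These $q$ subpaths are edge-disjoint.
\qed\end{proof}

\begin{lemma}\label{lem:plan}
Some plan has gain at least $D-6\delta$ and price at most $(36\delta+1)\,w(X)$.
\end{lemma}
\begin{proof}
Start at $a_0=1$, and let $a$ denote the current position. As long as some stretch $[a,b]$ is light, choose the smallest such $b$ as the next position and use the set from Lemma~\ref{lem:stretch}(ii). When no such stretch exists, there are two cases. If $\pi(M)-\pi(a)\le2\delta$, stop. Otherwise $[a,M]$ is heavy. Add it as the last stretch and use the set from Lemma~\ref{lem:stretch}(i).

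The values $\Delta(a_{j-1},a_j)$ telescope. A loss occurs only at the end, and it is at most $6\delta$. Since $\pi(M)-\pi(1)\ge D$, the gain is at least $D-6\delta$.

Every vertex of $O$ lies in both end bags of a chosen stretch. All chosen stretches are long, so (A3) gives $O\subseteq X$. Next, if $v\in V_{ab}$, then $a<l_v\le b$ or $a\le r_v<b$. For a fixed $v$, each of these conditions holds for at most one chosen stretch. Hence $\sum_j w(X_{a_{j-1}a_j})\le2w(X)$, and the price is at most $w(X)+18\delta\cdot2w(X)$.
\qed\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:aligned}.}
Build all lists $\cL(a,b)$. A plan of minimum price among those of gain at least $D-6\delta$ can be found by dynamic programming. A state records the last two positions $a_{j-1},a_j$ and the gain so far. By \eqref{eq:overlap}, appending a position $a_{j+1}$ and a set $Y\in\cL(a_j,a_{j+1})$ raises the price by
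\[w(Y)+w\big((B_{a_j}\cap B_{a_{j+1}})\setminus B_{a_{j-1}}\big),\]
where $B_{a_{-1}}=\emptyset$. There are $\bigO(M^2D)$ states and polynomially many transitions.

Let $Y$ be the set deleted by this plan. By Lemma~\ref{lem:plan}, $w(Y)\le(36\delta+1)\,w(X)$, so $Y$ contains no terminal. By Lemma~\ref{lem:sound}, $\dist_{G-Y}(s,t)\ge D-6\delta$. Now apply repair steps to the $s$-$t$ paths of $G$ until the distance is at least $D$. There are at most $6\delta$ steps. Each costs at most $w(X)$, because $X$ meets every $s$-$t$ path of length less than $D$. In particular, no step deletes a terminal. The total cost is at most $(42\delta+1)\,w(X)$.
\qed

\paragraph*{Proof of Theorem~\ref{thm:main}(a).}
Compute a cheapest $s$-$t$ separator $S$. By the max-flow min-cut theorem, a maximum packing of all $s$-$t$ paths has value $w(S)$. Take the list from Lemma~\ref{lem:packing}(i) with $m=n$, and replace each path by an induced $s$-$t$ path on a subset of its vertices. Every set cheaper than $S$ is avoided by some path of the resulting list $\mathcal R$.

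For every $R\in\mathcal R$ and every $c'\in\{3,\dots,n\}$, run the construction of Lemma~\ref{lem:model} with $c'$ in place of $c$. Then run the algorithm of Theorem~\ref{thm:aligned} with $\delta=c'-2$. Discard the runs that fail to produce a model or a feasible set. Return the cheapest of the remaining outputs and $S$.

Let $X$ be an optimal solution, and assume without loss of generality that $c\le n$. If $w(X)=w(S)$, the output is optimal. Otherwise some $R\in\mathcal R$ avoids $X$. In the run with this path and $c'=c$, the set $X$ is $(c-2)$-aligned. That run returns a feasible set of cost at most $(42(c-2)+1)\,w(X)\le42c\,w(X)$.
\qed

\subsection{The Budget Version}

\paragraph*{Proof of Theorem~\ref{thm:main}(b).}
Let $S$ be as above. If $w(S)\le k$, return $S$. Otherwise construct the same interval models as above. In each of them, a bag containing neither terminal is an $s$-$t$ separator. Find a longest sequence of such bags, at increasing positions, whose overlap costs at most $k$. By \eqref{eq:overlap}, this can be done with the recursion from the proof of Theorem~\ref{thm:exact}. Return the overlap of the longest sequence found in any model. If the sequence has $q$ members, the resulting distance is at least $q+1$.

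Let $X$ be an optimal solution and $D^*$ its distance. As $w(X)<w(S)$, the distance $D^*$ is finite and some path of $\mathcal R$ avoids $X$. So in one of the models $X$ is $\delta$-aligned for the target $D^*$, where $\delta=c-2$. Put $q=\lceil D^*/(2\delta+1)\rceil-1$. For $j\in[q]$, let $a_j$ be the first position with
\[\pi(a_j)=j(2\delta+1)-\delta.\]
These positions exist and increase, by (A1) and (A2). Their values lie between $\delta+1$ and $D^*-\delta-1$, so by (A3) their bags contain neither terminal. The values differ pairwise by more than $2\delta$, so the overlap of the bags is contained in $X$. The algorithm therefore achieves distance at least $q+1\ge D^*/(2c-3)$.
\qed

\section{Hardness}

We first show that Theorem~\ref{thm:exact} does not extend to 4-chordal graphs unless $\mathrm{P}=\mathrm{NP}$. A graph is a \emph{cocomparability graph} if its non-edges can be oriented transitively. Like Baier et al.\ \cite{Baier} for general graphs, we reduce from vertex cover.

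\paragraph*{Proof of Theorem~\ref{thm:hard}.}
Minimum vertex cover is APX-hard on cubic graphs \cite{AK}. Let $F$ be a cubic graph. Components isomorphic to $K_4$ can be solved separately, so we assume that there are none. By Brooks' theorem, $V(F)$ can be partitioned into independent sets $V_1,V_2,V_3$, and this can be done in polynomial time \cite{Lovasz}.

The graph $G$ consists of $s$, $t$, the vertices of $F$, a copy $v'$ of every $v\in V_1\cup V_3$, and four sets $U_1,\dots,U_4$ of size $|V(F)|$ each. The copies form sets $V_1'$ and $V_3'$. Every vertex receives a real interval according to Table~\ref{tab:reduction}.

\begin{table}
\centering\small
\setlength{\tabcolsep}{2.5pt}
\begin{tabular}{r|ccccccccccc}
set & $s$ & $U_1$ & $U_2$ & $V_1$ & $V_1'$ & $V_2$ & $V_3'$ & $V_3$ & $U_3$ & $U_4$ & $t$\\
\hline
interval & $[-1,0]$ & $[0,1]$ & $[1,2]$ & $[0,2]$ & $[2,3]$ & $[2,4]$ & $[3,4]$ & $[4,6]$ & $[4,5]$ & $[5,6]$ & $[6,7]$\\
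label & 0 & 1 & 2 & 1 & 2 & 3 & 4 & 5 & 4 & 5 & 6
\end{tabular}
\caption{Intervals and labels in the reduction.}
\label{tab:reduction}
\end{table}

Two vertices are adjacent if their intervals share more than one point. In addition, $G$ has the following edges, all between intervals that share exactly one point:
\begin{itemize}
\item all edges from $s$ to $U_1\cup V_1$ and from $t$ to $U_4\cup V_3$;
\item all edges between consecutive sets in the list $U_1,U_2,V_2,U_3,U_4$;
\item the edge $vv'$ for every $v\in V_1\cup V_3$;
\item every edge of $F$ with an end in $V_2$;
\item the edge $u'v'$ for every edge $uv$ of $F$ with $u\in V_1$ and $v\in V_3$.
\end{itemize}
Orient each non-edge from the left interval to the right one. If $x\to y\to z$, then the intervals of $x$ and $z$ are disjoint, since that of $y$ has positive length. Hence $x\to z$, and $G$ is a cocomparability graph. All non-terminals have cost one, and $D=6$.

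Let $X$ be a vertex cover of $F$. Label the vertices of $G-X$ as in the table, except that $v'$ gets label $3$ whenever $v\in X$. With the labels of the table, the only edges whose ends differ by more than one are those of the last two types. An edge of the fourth type has an end in $X$. An edge of the fifth type has an end relabeled to $3$. All neighbors in $G-X$ of a relabeled vertex have label $2$, $3$ or $4$. So labels differ by at most one along every edge of $G-X$, and $X$ is feasible.

Conversely, let $X$ be feasible. If $|X|\ge|V(F)|$, then $V(F)$ is a vertex cover of size at most $|X|$. Otherwise we can choose $x_i\in U_i\setminus X$ for each $i$. An edge $uv$ of $F$ gives one of the paths
\[(s,u,v,x_3,x_4,t),\qquad(s,x_1,x_2,u,v,t),\qquad(s,u,u',v',v,t),\]
according to whether $(u,v)$ lies in $V_1\times V_2$, $V_2\times V_3$ or $V_1\times V_3$. This path has length five, so it meets $X$. The vertices of $F$ that lie in $X$ or have their copy in $X$ therefore form a vertex cover of size at most $|X|$.

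The two optima are thus equal, and solutions transfer without loss. This proves APX-hardness. It also shows that it is NP-hard to decide whether a given budget achieves distance at least $6$ or only distance at most $5$.
\qed

\medskip
The restriction to unit lengths is also needed. Suppose that the vertices carry lengths, and that the length of a path is the sum of the lengths of its inner vertices.

\begin{proposition}
Assuming the UGC, the cost version with polynomially bounded integer vertex lengths is NP-hard to approximate within any constant factor, even on interval graphs.
\end{proposition}
\begin{proof}
Lee \cite[Theorem~1.3 and the discussion following it]{Lee} proved this hardness for the problem of deleting a minimum number of arcs from an acyclic digraph so that every remaining $s$-$t$ path has at least $D$ arcs. Number its nodes $1,\dots,m$ in topological order. We may assume that $s=1$ and $t=m$. Represent each arc $(i,j)$ by the real interval $[i,j]$, as a vertex of cost one and length $1+D(j-i)$. The terminals are the intervals $[0,1]$ and $[m,m+1]$.

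The inner intervals of a path between the terminals cover $[1,m]$. If their interiors are disjoint, they are the arcs of a directed $s$-$t$ path, and the length is $D(m-1)$ plus the number of arcs. Every directed $s$-$t$ path arises in this way. If the interiors are not disjoint, the length is at least $Dm$. With the target $Dm$, the two instances therefore have the same feasible sets.
\qed\end{proof}

\section{Conclusion}

For unit edge lengths, the most vital nodes problem for shortest path is polynomial on chordal graphs, which settles the question of Hoang, Lendl and Wulf \cite{HLW}. It remains polynomial whenever there are polynomially many minimal separators. Holes of length four make it hard, but both versions can be approximated within a factor linear in the length of the longest hole.

The main open question is whether the ratio must grow with $c$. The linear dependence on $\delta$ in Theorem~\ref{thm:aligned} is optimal under the UGC. Indeed, every feasible set is $D$-aligned with the model in which all intervals equal $[1,D+1]$, so Lee's bound $\Omega(D)$ applies. A ratio of $o(c)$ would therefore have to use more about $c$-chordal graphs than Lemma~\ref{lem:model} provides. We have not optimized the constant $42$, and the best ratio on cocomparability graphs also remains to be determined.

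\end{document}
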